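# Formulation size for two-level multi-item lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the formulations of Van Vyve, Wolsey and Yaman for two-level lot-sizing with $m$ final products and $n$ periods can be reduced in size. For the uncapacitated problem with positive demands and start-ups at the upper level, every formulation as strong as their Wagner-Whitin relaxation has at least $m(n-1)(n-2)/2$ inequalities. Their formulation is therefore optimal up to a constant factor. If start-ups occur only at the lower level, or not at all, $O(mn\log^2 n\log 2\Delta)$ inequalities suffice for integer demands in $[1,\Delta]$, and $\Omega(mn\log n)$ are necessary. For such demands, we determine the minimum size within a factor $O(\log n\log 2\Delta)$ for every pattern of periods in which set-ups can be carried over. We finally show that their discrete lot-sizing set has, in the worst case, no exact formulation of linear size when the final products are capacitated, and none of polynomial size when both levels have capacity 2.

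**Keywords:** lot-sizing, start-ups, multi-level, extended formulation, extension complexity.

## 1 Introduction

We consider production planning over $n$ periods, in which one upper-level item is used to make $m$ final products and stock can be held at both levels. Strong formulations of such problems are much larger than the natural ones. Our question is how much of this size is unavoidable.

Pochet and Wolsey [11] showed that under non-speculative costs, single-item problems can be solved over simple polyhedra in the stock and set-up variables. Exact formulations for two levels in series are given by Melo and Wolsey [10] and Zhang et al. [17], and for a fixed number of levels by Zhao and Zhang [18]. Van Vyve and Wolsey [14] reduce the size of lot-sizing formulations by giving up some of their strength.

Our starting point is the paper of Van Vyve, Wolsey and Yaman [15]. They describe the convex hull of a *discrete* two-level set, in which only the initial stocks appear. Without capacities this takes $O(mn)$ constraints, with or without start-ups. Imposing the description from every period onward gives a relaxation of size $O(mn^2)$, which performs best in their experiments with start-ups. For capacitated final products, their formulation of a single discrete set already has size $O(mn^2)$. They leave open an exact formulation with capacities at both levels.

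Our main result is that the necessary size in the uncapacitated case is governed by the start-ups at the upper level. With them, and with positive demands, no formulation of size $o(mn^2)$ attains the bounds of [15]. Without them, almost a factor $n$ can be saved for polynomially bounded integer demands, even if every final product has start-ups. We also show that the exact formulation left open in [15] cannot have polynomial size.

The lower bounds without capacities use the rectangle method of Yannakakis [16]; see Fiorini et al. [3]. The quadratic bound comes from a fooling set whose size, for $m=1$, is quadratic in the dimension. This is the largest possible order [3], and matrices attaining it were constructed algebraically by Friesen et al. [4]. The upper bound uses sorting networks as in Goemans [5]. It also adapts an idea of Shitov [13] and Kwan et al. [9]: distant parts of a slack matrix can share nonnegative terms when the slacks between them are large. Related lower bounds are known for general unions of polytopes [2] and for knapsack polytopes with large coefficients [12]. Our capacitated instances use only small integers.

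Section 2 gives the model. Section 3 treats the uncapacitated problem and Section 4 the capacitated discrete sets. Section 5 lists open questions.

## 2 The two-level problem and the size of its relaxations

We keep the notation of [15]. Thus $[a,b]=\{a,\dots,b\}$, the final products are $I=[1,m]$, item $0$ is at the upper level, and $I0=I\cup\{0\}$. We write $a_{kl}=\sum_{j=k}^l a_j$, which is zero if $k>l$, and $a^+=\max(a,0)$. The indicator of a condition is $\mathbf 1[\cdot]$, and logarithms are in base 2.

A *plan* consists of production $x$, stocks $s$ and binary set-ups $y$ satisfying, for $j\in[1,n]$,

$$s^0_{j-1}+x^0_j=\sum_{i\in I}x^i_j+s^0_j,\qquad s^i_{j-1}+x^i_j=d^i_j+s^i_j\quad(i\in I),$$

$$0\le x^i_j\le Q^iy^i_j\quad(i\in I0),\qquad s\ge 0.$$

The initial stocks $s^i_0$ are variables. Until Section 4, all demands are positive and every $Q^i$ is at least the total demand.

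To treat the models with and without start-ups together, let $C^i\subseteq[2,n]$ be the set of periods into which a set-up of item $i\in I0$ can be carried over. The start-up variables satisfy

$$0\le z^i_j\le y^i_j\le1,\qquad z^i_j\ge y^i_j-y^i_{j-1}\ \ (j\in C^i),\qquad z^i_j=y^i_j\ \ (j\notin C^i).\tag{1}$$

Taking $C^i=[2,n]$ gives the usual start-up model, and $C^i=\emptyset$ gives the model without start-ups. Let $X$ be the set of vectors $(s,y,z)$ that come from a plan and a binary $z$ satisfying (1).

Put $w^i(k,l)=y^i_k+z^i_{k+1,l}$ for $k\le l$, and $w^i(k,l)=0$ for $k>l$. At binary points this is a nonnegative integer, and it vanishes exactly when item $i$ has no set-up in $[k,l]$. For $i\in I$ define

$$\zeta^i(k,l)=\max_{t\in[k-1,l]}\bigl(1-w^0(k,t)-w^i(t+1,l)\bigr)^+.$$

Applying Theorem 7 of [15] with each $k\in[1,n]$ as the first period gives the *Wagner-Whitin relaxation* $R\supseteq X$. It is defined by (1), $s\ge0$ and

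$$s^i_{k-1}\ge\sum_{l=k}^n d^i_l\bigl(1-w^i(k,l)\bigr)^+\qquad i\in I,\ k\in[1,n],\tag{2}$$

$$s^0_{k-1}+\sum_{i\in V}s^i_{k-1}\ge\sum_{i\in V}\sum_{l=k}^n d^i_l\,\zeta^i(k,l)\qquad V\subseteq I,\ k\in[1,n].\tag{3}$$

A *formulation* of a polyhedron $P$ is a system of linear equations and inequalities, possibly with additional variables, whose projection is $P$. Its *size* is its number of inequalities.

For fixed $i$ and $k$ we have $\zeta^i(k,l)=(1-\min(K_l,w^0(k,l)))^+$, where

$$K_k=y^i_k,\qquad K_l=\min\bigl(K_{l-1}+z^i_l,\ w^0(k,l-1)+y^i_l\bigr).\tag{4}$$

Each minimum can be replaced by a variable bounded above by its two arguments. As in [15], this leads to a formulation of $R$ of size $O(mn^2)$.

A competing formulation need not describe $R$ itself. We call a formulation *strong* if its projection $P$ satisfies $X\subseteq P\subseteq R$, and we let $\sigma$ be the minimum size of a strong formulation.

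Given a list of valid inequalities and a list of points, a *rectangle* is the product of a set of inequalities and a set of points such that every pair in the product has positive slack.

**Observation 1** ([16]) *Suppose that $P$ has a formulation of size $r$, that the listed points lie in $P$, and that each listed inequality is valid for $P$ and tight at some point of $P$. Then $r$ rectangles cover all pairs with positive slack.*

Indeed, lift each point to a solution of the formulation. By duality, the slack of a listed inequality is a nonnegative combination of the $r$ slacks of the formulation. The $j$-th rectangle consists of the inequalities with positive $j$-th multiplier and the points with positive $j$-th slack.

## 3 The uncapacitated problem *2WW-(U,U)-SC*

The relevant parameter depends only on the upper level:

$$T=\sum_{a\in C^0}(n-a).$$

**Theorem 1** *Let $n\ge4$ and let the sets $C^i$, $i\in I0$, be arbitrary.*

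*i. For all positive demands, $\sigma\ge\max\{mT,\ \tfrac18 mn\log\lfloor n/2\rfloor\}$.*

*ii. For integer demands in $[1,\Delta]$, $\sigma=O\bigl(m(T+n\log n)\log n\log 2\Delta\bigr)$.*

If $C^0=[2,n]$, then $T=(n-1)(n-2)/2$, so $\sigma=\Theta(mn^2)$ for all positive demands. If $C^0=\emptyset$, then $T=0$. We prove the two lower bounds first and then construct the formulation.

Both lower bounds use the following chain of vectors. For $r\in[0,mn]$ and $i\in I$, let

$$\tau^r_i=1+\left\lfloor\frac{r+i-1}{m}\right\rfloor,\qquad D_r=\sum_{i\in I}d^i_{1,\tau^r_i-1}.$$

Passing from $r-1$ to $r$ increases exactly one coordinate of $\tau^r$ by one, so $D_r$ is strictly increasing. All coordinates of $\tau^{ma}$ equal $a+1$. A set-up in period $n+1$ is understood to be absent.

### 3.1 Start-ups at the upper level

**Proposition 2** $\sigma\ge mT$.

**Proof.** For $k\in C^0$ and $r\in[mk,mn]$, inequality $(k,r)$ is

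$$\sum_{i\in I0}s^i_{k-1}\ge\sum_{i\in I}\Bigl(\sum_{l=k}^{\tau^r_i-1}d^i_l\bigl(1-w^i(k,l)\bigr)+\sum_{l=\tau^r_i}^{n}d^i_l\bigl(1-w^0(k,l)\bigr)\Bigr).\tag{5}$$

It follows from (3) with $V=I$, by choosing $t=k-1$ in the first sum and $t=l$ in the second. It is tight at the plan that has no set-ups and whose initial stocks exactly cover the demands.

For $a\in C^0$ and $r'\in[ma,mn]$, define point $(a,r')$ of $X$ as follows. Item $0$ is set up in periods $a-1$ and $a$, with $z^0_{a-1}=1$ and $z^0_a=0$. Item $i\in I$ is set up in periods $a-1$ and $\tau^{r'}_i\ge a+1$, with $z^i=y^i$. Its demand in period $l$ is

- taken from its initial stock if $l<a-1$;
- produced at both levels in period $a-1$ if $a-1\le l<\tau^{r'}_i$;
- produced at the upper level in period $a$ and at the lower level in period $\tau^{r'}_i$ otherwise.

There is no other stock or production.

We evaluate inequality $(k,r)$ at this point. For $l\ge k$, let $\chi$ indicate that demand $d^i_l$ is in stock, at either level, at the end of period $k-1$. This demand contributes $d^i_l(\chi-1+w^i(k,l))$ to the slack if $l<\tau^r_i$, and $d^i_l(\chi-1+w^0(k,l))$ otherwise. The values are:

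| | $\chi$ | $w^0(k,l)$ | $w^i(k,l)$ | total slack |
|---|---|---|---|---|
| $k<a$ | $\mathbf 1[l<a-1]$ | $\mathbf 1[l\ge a-1]$ | $\mathbf 1[l\ge a-1]+\mathbf 1[l\ge\tau^{r'}_i]$ | $(D_r-D_{r'})^+$ |
| $k=a$ | $\mathbf 1[l<\tau^{r'}_i]$ | $1$ | $\mathbf 1[l\ge\tau^{r'}_i]$ | $(D_{r'}-D_r)^+$ |
| $k>a$ | $1$ | $0$ | $\mathbf 1[k\le\tau^{r'}_i\le l]$ | at most $(D_r-D_{r'})^+$ |

For each $a\in C^0$ and $r\in[ma+1,mn]$, pair inequality $(a,r-1)$ with point $(a,r)$. These $mT$ pairs have positive slack.

Take two different pairs, indexed by $(a,r)$ and $(a',r')$ with $r\le r'$. If $a\ne a'$, then inequality $(a,r-1)$ is tight at point $(a',r')$. If $a=a'$, then $r\le r'-1$, and inequality $(a,r'-1)$ is tight at point $(a,r)$. Hence no rectangle contains both pairs, and Observation 1 gives the bound. □

### 3.2 A lower bound without start-ups

The next bound holds for any sets $C^i$, including empty ones. We use Hansel's lemma [7]: if complete bipartite graphs with sides $U_j,W_j$ cover all edges of the complete graph on $\nu$ vertices, then $\sum_j(|U_j|+|W_j|)\ge\nu\log\nu$.

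**Proposition 3** $\sigma\ge\frac18mn\log\lfloor n/2\rfloor$.

**Proof.** Let $\nu=\lfloor n/2\rfloor$, let $k,a\in[1,\nu]$, and let $r,r'\in[m\nu,mn]$. Inequality $(k,r)$ is now

$$\sum_{i\in I}s^i_{k-1}\ge\sum_{i\in I}\sum_{l=k}^{\tau^r_i-1}d^i_l\bigl(1-w^i(k,l)\bigr),\tag{6}$$

which follows from (2). In point $(a,r')$, item $0$ is set up in every period, item $i\in I$ is set up in periods $a$ and $\tau^{r'}_i$, and $z=y$. Initial stocks cover the demands before $a$, and all other demands are produced as late as possible.

The slack is $(D_r-D_{r'})^+$ if $k\le a$, and $(D_{r'}-D_r)^+$ if $k>a$. In particular, each inequality is tight at some point.

Fix a rectangle. For $r\in[m\nu,mn-1]$, let $U_r$ be the set of $k$ such that the rectangle contains inequality $(k,r)$. Let $W_r$ be the set of $a$ such that it contains point $(a,r+1)$. Call $r$ *active* if both sets are nonempty. If $r$ and $\tilde r\ge r+2$ are active, positivity of the slacks gives, element by element,

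$$W_{\tilde r}<U_{\tilde r}\le W_r<U_r.$$

Among active indices of one parity, the sets $U_r$ are therefore disjoint, and so are the sets $W_r$. Thus the sum of $|U_r|+|W_r|$ over the active indices is at most $4\nu$.

Now fix $r$. In a cover by rectangles, the products $U_r\times W_r$ cover all pairs $k>a$, so by Hansel's lemma they contribute at least $\nu\log\nu$. There are $m(n-\nu)\ge mn/2$ values of $r$. Hence $4\nu\sigma\ge(mn/2)\,\nu\log\nu$. □

**Observation 2** *Both lower bounds hold for every formulation whose projection contains $X$ and whose linear programming bound is at least that of $R$ for all nonnegative objectives with stock costs $h^i_j\ge h^0_j$.*

Indeed, after the variables are moved to the left, the left-hand sides of (5) and (6) are objectives of this type. This is the cost condition of Proposition 1 in [15]. Inequalities (5) and (6) are also implied by the strengthened multi-commodity formulation MCF-WW of [15], so the bounds apply to any valid formulation as strong as that one.

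### 3.3 A formulation of nearly matching size

The construction has three steps. We first represent sums of positive parts in which one argument is sorted. We then express the two-level terms $\zeta^i(k,l)$ by two such sums, for $k$ in an interval without upper-level carry-over. Finally we decompose the horizon.

The first step rests on a lemma proved in the Appendix. For integers $\xi,\eta$, let

$$\psi(\xi,\eta)=\begin{cases}\eta^+&\text{if }\xi\le0,\\(-\eta)^+&\text{if }\xi>0.\end{cases}$$

**Lemma 4** *For $N\ge2$ there is a set $G$ of $O(N\log N)$ nonnegative functions on $[0,N]^2$ such that, for each $q\in[0,N]^2$, the function $p\mapsto\psi(p-q)$ is a nonnegative combination of members of $G$.*

**Proposition 5** *Let $n_1,n_2\le N$, where $N\ge 2$, and let $d_1,\dots,d_{n_2}$ be integers in $[1,\Delta]$. The set of $(u,v,F)$ satisfying*

$$u_1\le\dots\le u_{n_1},\qquad F_k\ge\sum_{l=1}^{n_2}d_l(u_k-v_l)^+\quad k\in[1,n_1]$$

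*has a formulation of size $O(N\log N\log2\Delta)$.*

**Proof.** Writing the weights in binary expresses the sum as a positive combination of at most $\log2\Delta$ sums with unit weights. So assume that all $d_l=1$.

We next reduce to sorted $v$. Take a sorting network with $O(N\log N)$ comparators [1]. Following [5], replace each comparator with inputs $a,b$ by outputs $a',b'$ satisfying

$$a'\le a,\qquad a'\le b,\qquad a'+b'=a+b,$$

and require the final outputs to be nondecreasing. For every convex $f$ we have $f(a')+f(b')\ge f(a)+f(b)$. Replacing $v$ by the outputs therefore cannot decrease any of the sums, and true sorting leaves them all unchanged.

For sorted $v$, we have $\sum_l(u_k-v_l)^+=\max_{l\in[0,n_2]}(lu_k-v_{1l})$. Besides the ordering constraints, impose

$$F_k-lu_k+v_{1l}=\rho_k+\sum_{g\in G}\lambda_g\,g(k,l)\quad k\in[1,n_1],\ l\in[0,n_2],\qquad\rho,\lambda\ge0.\tag{7}$$

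This system has size $O(N\log N)$ and implies the required inequalities.

Conversely, suppose that these inequalities hold, and set $\rho_k=F_k-\sum_j(u_k-v_j)^+$. Let $a(\theta)$ and $b(\theta)$ count the entries of $u$ and of $v$ that are at most $\theta$. Then

$$F_k-lu_k+v_{1l}-\rho_k=\sum_{j\le l}(v_j-u_k)^++\sum_{j>l}(u_k-v_j)^+=\int\psi\bigl(k-a(\theta),\,l-b(\theta)\bigr)\,d\theta.$$

The integrand vanishes outside a bounded interval, and $(a(\theta),b(\theta))$ takes finitely many values. Lemma 4 thus provides $\lambda$. □

The second step is the one that uses the absence of upper-level carry-over.

**Proposition 6** *Let $i\in I$ have integer demands in $[1,\Delta]$. Let $1\le b\le e<c\le n$ with $C^0\cap[b+1,e]=\emptyset$, and put $N=c-b+1$. There is a linear system of size $O(N\log N\log2\Delta)$ in $y,z,F_b,\dots,F_e$ and additional variables that implies*

$$F_k\ge\sum_{l=e+1}^c d^i_l\,\zeta^i(k,l)\qquad k\in[b,e].\tag{8}$$

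*Every binary $(y,z)$ satisfying (1) extends to a solution with equality throughout (8).*

**Proof.** For $k\in[b,e]$ and $l\in[e+1,c]$, define

$$A_k=\min_{t\in[k-1,e-1]}\bigl(y^0_{kt}+w^i(t+1,e)\bigr),\qquad A'_l=z^i_{e+1,l},$$

$$B_k=y^0_{ke},\qquad B'_l=\min_{t\in[e,l]}\bigl(z^0_{e+1,t}+w^i(t+1,l)\bigr).$$

By the assumption on $C^0$, we have $w^0(k,t)=y^0_{kt}$ for $t\le e$. Separating $t<e$ from $t\ge e$ gives

$$\zeta^i(k,l)=\max(0,\ 1-A_k-A'_l,\ 1-B_k-B'_l).\tag{9}$$

Introduce variables $\alpha_k\le A_k$, $\alpha'_l\le A'_l$, $\beta_k\le B_k$ and $\beta'_l\le B'_l$. These conditions take $O(N)$ inequalities. For $A$, use $A_e=y^i_e$ and $A_k=\min(w^i(k,e),\,y^0_k+A_{k+1})$. For $B'$, use (4) from period $e+1$, with $z^0_{e+1,t}$ in place of $w^0(e+1,t)$.

Now put

$$E(k,l)=(1-\alpha_k-\alpha'_l)^++\bigl((\alpha_k-\beta_k)-(\beta'_l-\alpha'_l)\bigr)^+.$$

Require $1-\alpha_k$ and $\alpha_k-\beta_k$ to be nondecreasing in $k$, and require $F_k\ge\sum_l d^i_lE(k,l)$. Two applications of Proposition 5 represent these requirements within the stated size. Since $u^++(v-u)^+\ge\max(0,u,v)$, we have $E(k,l)\ge\zeta^i(k,l)$, and (8) follows.

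It remains to attain equality at a binary point. A bar will denote the minimum with 1. Formula (9) is unchanged if all four quantities carry bars. The sequence $\bar B_k$ is nonincreasing. So is $\bar A_k$: if $t$ gives $A_k=0$ and $k<e$, then $\max(t,k)$ gives $A_{k+1}=0$. Moreover, if $y^i_e=0$, the choice $t=e-1$ shows that $A_k\le B_k$. Three cases therefore cover all possibilities.

1. *$y^i_e=1$.* Then $A_k\ge1$ for all $k$. Take $\alpha=1$, $\alpha'=0$, $\beta=\bar B$ and $\beta'=\bar B'$. This gives $E(k,l)=(1-\bar B_k-\bar B'_l)^+=\zeta^i(k,l)$.

2. *$y^i_e=0$ and $\bar A=\bar B$.* Take $\alpha=\beta=\bar A$ and $\alpha'=\beta'=\min(\bar A',\bar B')$. The second term of $E$ vanishes and the first equals (9).

3. *$y^i_e=0$ and $\bar A_k<\bar B_k$ for some $k$.* Let $a$ be the last upper-level set-up in $[b,e]$. By monotonicity $A_a=0$, so item $i$ has no set-up in $[a,e]$. For $k\le a$, the choice $t=a-1$ gives $A_k\le B_k-1$. For $k>a$, both are zero. We may thus take
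$$\alpha=\bar A,\qquad\beta=\bar A+\bar B,\qquad\alpha'=\bar A',\qquad\beta'=\bar B'.$$
Then $E(k,l)=(1-\bar A_k-\bar A'_l)^++(\bar A'_l-\bar B'_l-\bar B_k)^+$. If $\bar B_k=1$, the second term vanishes and the first equals (9). If $\bar B_k=0$, then $\bar A_k=0$, and both $E(k,l)$ and (9) equal $1-\min(\bar A'_l,\bar B'_l)$.

In the three cases $\alpha-\beta$ equals $1-\bar B$, $0$ and $-\bar B$ respectively, and $\alpha$ is nonincreasing. The ordering requirements therefore hold. □

**Proof of Theorem 1.** Part i consists of Propositions 2 and 3. For part ii, start with (1) and $s\ge0$, and fix $i\in I$.

To represent (2), put $u_k=1-y^i_k+z^i_{1k}$ and $v_l=z^i_{1l}$. By (1), $u$ is nondecreasing. For $l\ge k$ we have $u_k-v_l=1-w^i(k,l)$, and for $l<k$ we have $u_k-v_l\ge0$. So the right-hand side of (2) differs from $\sum_{l=1}^nd^i_l(u_k-v_l)^+$ by an affine function, and one application of Proposition 5 suffices.

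To impose (3), partition $[1,n]$ into intervals that start at period 1 and at the periods of $C^0$. For each interval $[b,e]$ with $e<n$, apply Proposition 6 with $c=n$. The values of $N$ in these applications sum to at most $T+2n$.

Next split each interval into two halves, apply Proposition 6 with $k$ in the first half and $l$ in the second, and continue recursively in each half. Here the values of $N$ sum to $O(n\log n)$. Every pair $k<l$ has now been treated exactly once. The terms $\zeta^i(k,k)=\max(1-y^0_k,1-y^i_k)$ need two inequalities each.

Adding the resulting variables gives linear expressions $\Phi^i_k\ge\sum_{l\ge k}d^i_l\zeta^i(k,l)$, and at any binary point all of them can be made equalities. Finally impose

$$\phi^i_k\ge0,\qquad\phi^i_k+s^i_{k-1}\ge\Phi^i_k,\qquad s^0_{k-1}\ge\sum_{i\in I}\phi^i_k.$$

These constraints imply (3). Each point of $X$ satisfies (3), and so extends to a solution with $\phi^i_k=(\Phi^i_k-s^i_{k-1})^+$. The formulation is thus strong, and summing the sizes over the $m$ items gives the bound. □

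## 4 The discrete problem *2DLS* with capacities

We now drop the start-ups and allow zero demands. The discrete set $X^{2DLS}$ of [15] consists of the vectors $(s_0,y)$ that extend to a plan. We study exact formulations of $\operatorname{conv}(X^{2DLS})$.

Adding equations or taking a linear image does not increase the size of a formulation. In particular, we may repeatedly pass to a face by making tight an inequality that is valid on the current face.

### 4.1 Capacitated final products *2DLS-(U,CC)*

The linear size obtained in [15] without capacities cannot be retained.

**Proposition 7** *Let $n=2\nu$, $Q^0\ge m\nu$ and $Q^i=1$ for $i\in I$. Let $d^i_n=\nu$ for $i\in I$, with all other demands zero. Every formulation of $\operatorname{conv}(X^{2DLS})$ has size at least $m\log(\nu!)=\Omega(mn\log n)$.*

**Proof.** Pass to the face $s_0=0$, and make $y^0_{1n}\ge1$ and all $y^i_{1n}\ge\nu$ tight. Every lower-level set-up now produces one unit, so $y^i_t\le y^0_{1t}$ is valid. Make it tight for $t\le\nu$.

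The remaining points have a single upper-level set-up, in some period $a\in[1,\nu+1]$. Each final product is set up throughout $[a,\nu]$ and in an arbitrary set of $a-1$ of the last $\nu$ periods.

Add the equations $y^0_a=1/(\nu+1)$ for $a\in[1,\nu+1]$, and project onto the lower-level set-ups of the last $\nu$ periods. The Minkowski sum of the polytopes $\operatorname{conv}\{v\in\{0,1\}^\nu:v_{1\nu}=j\}$, $j\in[0,\nu]$, is the permutahedron. The projection is therefore a scaled product of $m$ permutahedra, with $(\nu!)^m$ vertices. As observed in [5], a polytope with a formulation of size $r$ has at most $2^r$ nonempty faces. □

### 4.2 A common capacity at both levels *2DLS-(CC,CC)*

We use the theorem of Kaibel and Weltge [8] that every formulation of the correlation polytope $\operatorname{conv}\{bb^\top:b\in\{0,1\}^N\}$ has size at least $1.5^N$.

**Theorem 8** *Let $m\ge4$ be even, let $Q\ge2$ be a power of two, and let $n\ge2m^2Q^2$. Suppose that $Q^i=Q$ for all $i\in I0$. There are integer demands in $[0,Q]$ for which every formulation of $\operatorname{conv}(X^{2DLS})$ has size at least $Q^{m/4}$.*

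**Proof.** Let $p=m/2$, and pair item $j\in[1,p]$ with item $\bar j=j+p$.

A *round* with item set $J$ and thresholds $a_i\in[1,Q]$, $i\in J$, occupies $|J|+1$ consecutive periods. Each $i\in J$ has demand $a_i$ in the next-to-last period, called the *test period*, and demand $Q-a_i$ in the last. The round contains no other demand. The horizon consists of the following parts, in order:

- for $j=1,\dots,p$ in turn, and each $a\in[1,Q-1]$, a *short* round with items $(j,\bar j)$ and thresholds $(a,Q-a)$;
- for all $j<k$ in $[1,p]$ and $a,b\in[0,Q-1]$, a *long* round with items $(j,\bar j,k,\bar k)$ and thresholds $(a+1,Q-a,b+1,Q-b)$;
- $m$ periods without demand, the last of which we call $n'$;
- $Q$ periods with unit demand for every final product.

This uses $3p(Q-1)+5\binom p2Q^2+m+Q\le2m^2Q^2$ periods. Any remaining periods have no demand. We construct a face in three steps.

*Step 1.* Fix $s^0_0=0$. In each round, fix the upper-level set-ups before the test period to 1. In each short round, also fix the upper-level set-up to 0 in the test period and to 1 in the last period.

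For $i\in I$ and $a\in[1,Q]$, the integer $v^i_a=y^i_{1,n'+a}-d^i_{1n'}/Q$ satisfies $s^i_0+Qv^i_a\ge a$. Hence

$$\sum_{a=1}^Q(1-v^i_a)\le\sum_{a=1}^Q\Bigl(\Bigl\lfloor\frac{s^i_0-a}{Q}\Bigr\rfloor+1\Bigr)=\lfloor s^i_0\rfloor\le s^i_0.\tag{10}$$

The outer inequality is a mixing inequality [6]. Make it tight for each $i$. Then $s^i_0$ is an integer, and $s^i_0+Qv^i_a=a$ for the index $a\equiv s^i_0\pmod Q$. Every set-up of item $i$ up to period $n'$ must therefore produce exactly $Q$ units. As $s^0_0=0$, it follows that

$$y^0_{1t}\ge\sum_{i\in I}y^i_{1t}\ge\sum_{i\in I}\Bigl\lceil\frac{d^i_{1t}-s^i_0}{Q}\Bigr\rceil^+\qquad t\le n'.\tag{11}$$

*Step 2.* Call a round *balanced* if two conditions hold. First, the number of upper-level set-ups before it equals the total demand before it divided by $Q$. Second, $s^i_0<Q$ for every item that has had demand by the end of the round. By (11), a balanced round contains at least $|J|$ upper-level set-ups, and its test period $t$ satisfies

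$$|J|-1+y^0_t\ge\bigl|\{i\in J:s^i_0<a_i\}\bigr|.\tag{12}$$

For $j=1,\dots,p$ in turn, we show that $s^j_0+s^{\bar j}_0\ge Q-1$ is valid and then make it tight. Validity is clear if either stock is at least $Q-1$. Otherwise the short rounds of this pair are balanced, and (12) for $a=s^j_0+1$ gives $s^{\bar j}_0\ge Q-1-s^j_0$. After this step all initial stocks lie in $[0,Q-1]$.

*Step 3.* The first long round is now balanced. Taking the long rounds in order, make tight the inequality that the round contains at least four upper-level set-ups. This keeps the next round balanced.

Let $o_{jkab}$ be the upper-level set-up variable in the test period of long round $(j,k,a,b)$. All four stocks are below their thresholds exactly when $s^j_0=a$ and $s^k_0=b$. So (12) gives $o_{jkab}\ge\mathbf 1[s^j_0=a,\ s^k_0=b]$. Thus $\sum_{a,b}o_{jkab}\ge1$ is valid for each $j<k$, and making it tight yields

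$$o_{jkab}=\mathbf 1[s^j_0=a,\ s^k_0=b].\tag{13}$$

Every vector $(s^1_0,\dots,s^p_0)\in[0,Q-1]^p$ occurs on the resulting face. To see this, put $s^{\bar j}_0=Q-1-s^j_0$ and let every set-up produce $Q$ units. In each round, set up item $i\in J$ in the test period if $s^i_0<a_i$, and in the last period otherwise. Its stock returns to $s^i_0$ after the round. Place the last upper-level set-up of the round in the test period if all items of $J$ are set up there, and in the last period otherwise. In a short round exactly one item is set up in the test period, so this agrees with Step 1. Finally, set up item $0$ in the $m$ periods that follow the rounds, and item $i$ in period $n'+s^i_0+1$. This is a plan, and it satisfies all the imposed equations, including equality in (10).

Write $s^1_0,\dots,s^p_0$ in binary, using $p\log Q$ bits. Since $p\ge2$, equation (13) makes every product of two of these bits a linear function of $o$. The face therefore maps linearly onto the correlation polytope with $N=p\log Q$, and $1.5^{p\log Q}\ge Q^{m/4}$. □

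With $Q=2$, the size is exponential in $m$ although all demands are 0, 1 or 2. For long horizons, the exponent has the right order.

**Observation 3** *Let $m\ge4$ be even and $n\ge8m^3$. Over instances whose common capacity and demands are integers at most $n$, the worst-case minimum size of a formulation of $\operatorname{conv}(X^{2DLS})$ is $n^{\Theta(m)}$.*

For the lower bound, the largest $Q$ allowed in Theorem 8 is at least $(n/8)^{1/6}$.

For the upper bound, let $D\le mn^2$ be the total demand. Removing surplus flow turns any plan into one with zero final stocks, the same $y$ and no larger $s_0$. For fixed $y$, such plans form an integral network flow polytope with all stocks at most $D$. Hence $\operatorname{conv}(X^{2DLS})$ is generated by these integer plans and the nonnegative directions in $s_0$. The plans are paths in an acyclic network whose nodes record a period and a stock vector, and whose arcs record a set-up vector. Its unit flow formulation has size $O(n2^{m+1}(D+1)^{2m+2})=n^{O(m)}$.

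## 5 Conclusions

For positive demands, the start-up formulation of [15] has the smallest possible order of size among formulations of its strength. For polynomially bounded integer demands, the quadratic term is caused by carry-over at the upper level: up to logarithmic factors, allowing it in period $a$ costs $m(n-a)$ inequalities. With a common capacity at both levels, exact formulations of the discrete set can require size exponential in the number of final products.

Several questions remain. The two bounds of Theorem 1 differ by a factor $O(\log n\log2\Delta)$, and we do not know whether the dependence on $\Delta$ is necessary. Our construction has large constants and dense equations, and we have not tested it computationally. The lower bounds concern attaining the bound of $R$ exactly, so they do not exclude small approximate formulations in the sense of [14]. Finally, the worst-case size for *2DLS-(U,CC)* remains between $\Omega(mn\log n)$ and $O(mn^2)$.

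## A Appendix: Proof of Lemma 4

We first define $G$, and then write each translate of $\psi$ as a telescoping sum of periodic functions.

Let $S$ be the least power of two greater than $N$, and let $\omega=(-1,1)$. For $\ell\in\{1,2,4,\dots,S\}$, an *$\ell$-block* is a set

$$[i\ell,i\ell+\ell-1]\times[j\ell,j\ell+\ell-1],\qquad i,j\in\mathbb Z.$$

A function of $p=(p_1,p_2)$ on a block is *simple* if it has the form $f(p_2)+g_{p_1}(p_2)$, where $f$ is nonnegative and each $g_{p_1}$ is affine and nonnegative on the block. The simple functions on an $\ell$-block form a cone with at most $3\ell$ generators: $\ell$ for $f$, and two for each value of $p_1$.

Call two $\ell$-blocks equivalent if they differ by an integer multiple of $32\ell\omega$. A class is determined by $i+j$ and $j\bmod32$, so at most $64S/\ell$ classes meet $[0,S-1]^2$. For each $\ell\le S/2$, each such class and each generator, copy the generator by translation to all blocks of the class and extend it by zero. Let $G$ consist of these functions, restricted to $[0,N]^2$. Then $|G|\le192S\log S$, and the following holds for $\ell\le S/2$.

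$(*)$ *A function on $\mathbb Z^2$ that is invariant under translation by $32\ell\omega$ and simple on every $\ell$-block agrees on $[0,N]^2$ with a nonnegative combination of members of $G$.*

Fix $q$ and write $p-q=(\xi,\eta)$. From the definition, $0\le\psi(\xi,\eta)\le|\eta|$, and $\psi(\xi,\eta)=|\eta|$ whenever $|\eta|>|\xi+\eta|$. For a positive integer $P$, let $\|\eta\|_P$ be the distance from $\eta$ to $P\mathbb Z$, and define

$$\psi_P(\xi,\eta)=\min_{j\in\mathbb Z}\psi(\xi+jP,\eta-jP).$$

These properties of $\psi$ have two consequences.

a. If $\|\eta\|_P>|\xi+\eta|$, then $\psi_P=\|\eta\|_P$.

b. If $|\xi+\eta|<P/2$, the minimum is attained at any $j$ with $|\eta-jP|=\|\eta\|_P$. Indeed, every other index $j'$ has $|\eta-j'P|\ge P/2$, and so gives the value $|\eta-j'P|\ge\|\eta\|_P$.

Let $\Lambda_\ell$ be the union of the $\ell$-blocks that contain a point with $\xi+\eta=0$. This set is invariant under translation by $\ell\omega$, it is contained in $\Lambda_{2\ell}$, and $|\xi+\eta|<2\ell$ holds on it. Let $\gamma_\ell$ equal $\psi_{16\ell}$ on $\Lambda_\ell$ and zero elsewhere.

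The block $[0,S-1]^2$ contains $q$, so it lies in $\Lambda_S$. By (b), on this block

$$\psi(p-q)=\gamma_S=\gamma_1+\sum_{\ell\in\{1,2,4,\dots,S/2\}}(\gamma_{2\ell}-\gamma_\ell).$$

The function $\gamma_1$ is nonnegative and invariant under translation by $16\omega$, so $(*)$ applies to it with $\ell=1$. The difference $\gamma_{2\ell}-\gamma_\ell$ is invariant under translation by $32\ell\omega$. It remains to show that it is simple on each $\ell$-block $B$.

If $B\not\subseteq\Lambda_{2\ell}$, the difference vanishes on $B$. Otherwise $|\xi+\eta|<4\ell$ on $B$, and the difference equals $\psi_{2P}-\delta\psi_P$, where $P=16\ell$ and $\delta=\mathbf 1[B\subseteq\Lambda_\ell]$.

Suppose first that $\|\eta\|_P\ge4\ell$ throughout $B$. By (a), the difference is $\|\eta\|_{2P}-\delta\|\eta\|_P$. This is a nonnegative function of $p_2$, and hence simple.

Otherwise there is an integer $j$ with $|\eta-jP|<5\ell$ throughout $B$. Put $\xi'=\xi+jP$ and $\eta'=\eta-jP$. By (b), $\psi_P=\psi(\xi',\eta')$ on $B$. There are two cases.

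1. *$j$ is even.* Then also $\psi_{2P}=\psi(\xi',\eta')$, so the difference vanishes if $\delta=1$. If $\delta=0$, the block does not contain the point $\xi'=\eta'=0$. One of $\xi',\eta'$ therefore has a constant nonzero sign on $B$. If it is $\xi'$, then $\psi(\xi',\eta')$ depends only on $p_2$. If it is $\eta'$, then $\psi(\xi',\eta')$ is affine in $p_2$ for each $p_1$. In both situations the difference is simple.

2. *$j$ is odd.* By (a), $\psi_{2P}=16\ell-|\eta'|$, which settles the case $\delta=0$. For $\delta=1$, the identity $\psi(\xi',\eta')=(\eta')^+-\eta'\,\mathbf 1[\xi'>0]$ shows that the difference equals
$$\bigl(11\ell-|\eta'|-(\eta')^+\bigr)+\bigl(5\ell+\eta'\,\mathbf 1[\xi'>0]\bigr).$$
Both terms are nonnegative because $|\eta'|<5\ell$. The first depends only on $p_2$, and the second is affine in $p_2$ for each $p_1$.

Thus $(*)$ applies to every term of the telescoping sum. □
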